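# The Exact Cost of Exploration in Adaptive Estimation: A Lai–Robbins Theorem for Neyman Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that must learn its own design is less accurate than an oracle that is given the best design. We determine the logarithmic term of this loss exactly, over all designs and all estimators. For a smooth estimand in an analytic model with finitely many actions and outcomes, the optimal mean squared error after $T$ rounds is

$$\frac{V(\theta)}{T}+\big(c(\theta)+o(1)\big)\frac{\log T}{T^2}$$

outside a lower-dimensional set of instances. Here $V$ is the oracle efficiency bound and $c$ is the value of an explicit convex program. Optimality is local, and is among algorithms with subpolynomial Neyman regret. The result covers treatment effects with several arms or discrete covariates, as well as policy evaluation in episodic Markov decision processes. It identifies when logarithmic Neyman regret is unavoidable, and it shows that optimism can be arbitrarily far from optimal.

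## 1 Introduction

Adaptive experiments use early observations to decide how later ones are collected. Their performance is commonly measured by the *Neyman regret*, which is the excess mean squared error (MSE) over an oracle design, multiplied by $T^2$.

Neopane, Ramdas and Singh (2025) study this regret for the average treatment effect (ATE), using the best pair of allocation and estimator as the benchmark. Their algorithm, `OPTrack`, is modeled on optimism in multi-armed bandits and has regret $\widetilde O(\log T)$. They propose carrying these ideas to covariates, multiple arms and reinforcement learning.

Their analogy raises a basic question. In bandits, the theorems of Lai and Robbins (1985) and Graves and Lai (1997) say what must be explored and how much it costs. What is the corresponding theorem for estimation? The bandit results do not supply one. The MSE is not a sum of per-round losses, an optimal design usually mixes several actions, and an estimator can reuse the observations spent on exploration.

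We prove such a theorem. The optimal design need not be unique, use every action, or identify the parameter.

**Contributions.**

1. We prove a $c(\theta)\log T$ lower bound that allows arbitrary estimators, biased or not. An experiment must gather $\log T$ nats of evidence against instances that admit a better design. It must gather $2\log T$ nats against instances with a different value of the estimand.
2. We construct an algorithm with at most five batches that attains $c(\theta)$. It remains first-order efficient at the exceptional instances.
3. We compute the constant in examples. It vanishes for the standard ATE problem, also with several arms or discrete covariates. It can be positive in two-step policy evaluation. Optimistic algorithms can miss it by an arbitrarily large factor, and can even be inconsistent.

**Organization.** Section 2 discusses earlier work. Section 3 defines the problem and the constant $c$, and Section 4 describes the algorithm. Section 5 states the results, which Section 6 applies to examples. The appendices contain the proofs.

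## 2 Prior and Related Works

Choosing a design for one scalar estimand is the classical problem of Elfving (1952). Chernoff (1953) treated nonlinear models, where the best design depends on the unknown parameter.

### 2.1 Prior Work

Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) attain the oracle variance for the ATE to first order. Dai et al. (2023) introduced Neyman regret, and logarithmic upper bounds were obtained by Neopane et al. (2024, 2025) and Noarov et al. (2025). Li et al. (2024) and Li and Simchi-Levi (2026) study upper and lower bounds on the rate of approach to the efficiency bound. Second-order analyses of two-sample allocation go back at least to Woodroofe and Hardwick (1990). In these problems the optimal design uses every treatment, and only the proportions must be learned.

Gupta et al. (2024) choose adaptively among general data sources. They prove first-order optimality when the optimal allocation is unique and the frequently sampled sources identify the parameter. Glynn et al. (2020) obtain first-order efficiency for experiments on Markov chains.

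The closest result to ours is by Neufeld et al. (2014). They select among Monte Carlo samplers with a common mean. When the estimate is the unweighted sample average, they show that its excess MSE equals a bandit regret, and they deduce logarithmic bounds. We remove the restriction on the estimator and treat general estimands and mixed designs.

### 2.2 Related Works

The form of our program follows Graves and Lai (1997) and Combes et al. (2017). The strategy of guessing, testing and then committing appears in Dong and Ma (2023). Lattimore and Szepesvári (2017) showed that optimism is suboptimal in linear bandits because it neglects informative actions, and Section 6 uses the same mechanism. Our lower bound starts from the van Trees argument (Gill and Levit, 1995), keeping the remainder that the inequality normally discards.

## 3 Background

**Problem Setup.** There is a finite set of actions $\mathcal A$. In round $t\le T$, the algorithm chooses $A_t$ using the past and independent randomness. It observes $Y_t\sim p_{A_t}(\cdot\mid\theta)$, which takes finitely many values. The parameter $\theta\in\Theta\subseteq\mathbb R^d$ is unknown and the horizon $T$ is known. At the end, the algorithm reports an arbitrary estimate $\widehat\psi$ of $\psi(\theta)\in\mathbb R$.

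For $B\subseteq\mathcal A$, let $p_B(\theta)$ be the vector $(p_a(y\mid\theta))_{a\in B,\,y}$, and let $p=p_{\mathcal A}$. Let $I_a(\theta)$ be the Fisher information of action $a$. For any weight vector $w$, put $I_w=\sum_a w_aI_a$.

**Assumption 3.1.** The set $\Theta$ is open and connected. The maps $p$ and $\psi$ are real analytic and definable, and every $p_a(y\mid\theta)$ is positive. The map $p$ is injective with continuous inverse, and $\sum_aI_a(\theta)$ is positive definite.

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It covers models specified by finitely many polynomials, exponentials, logarithms and analytic functions restricted to compact boxes. Assumption 3.1 is in force throughout.

With discrete covariates, an action is a rule assigning a treatment to each covariate value. In a finite episodic Markov decision process (MDP), an action is a deterministic history-dependent policy and the outcome is a trajectory. The assumption holds when all states are reachable and the unknown conditional laws range over the distributions with given finite supports.

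**Optimal Designs and Neyman Regret.** A design is a probability vector $w$ on $\mathcal A$. Its efficiency bound is

$$V(\theta,w)=\sup_{h\in\mathbb R^d}\big\{2h\cdot\nabla\psi(\theta)-h^\top I_w(\theta)h\big\}.$$

By the minimax theorem, the oracle variance is

$$V(\theta)=\min_wV(\theta,w)=\max_h\Big\{2h\cdot\nabla\psi-\max_ah^\top I_ah\Big\}.\tag{1}$$

For the two-arm ATE it equals $(\sigma_0+\sigma_1)^2$, where $\sigma_z$ is the outcome standard deviation under treatment $z$. The Neyman regret is

$$\mathfrak R_T(\theta)=T^2\,\mathbb E_\theta\big(\widehat\psi-\psi(\theta)\big)^2-T\,V(\theta).$$

**Gaps and Confusing Instances.** Let $H(\theta)$ be the set of maximizers in (1). These are the *least favorable directions*. The *gap* of action $a$ in direction $h$ is

$$\gamma_a(\theta,h)=V(\theta)-h^\top I_a(\theta)h.$$

Gaps are nonnegative for $h\in H(\theta)$. The *free* actions are

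$$F(\theta)=\{a:\gamma_a(\theta,h)=0\text{ for all }h\in H(\theta)\}.$$

They include every action used by an optimal design (Lemma A.1). The instances that they cannot distinguish from $\theta$ form the set

$$\mathcal C(\theta)=\{\theta'\in\Theta:\ p_{F(\theta)}(\theta')=p_{F(\theta)}(\theta)\}.$$

Give each alternative the weight

$$\kappa(\theta,\theta')=\begin{cases}2&\text{if }\psi(\theta')\ne\psi(\theta),\\ 1&\text{if }\psi(\theta')=\psi(\theta)\text{ and }V(\theta')<V(\theta),\\ 0&\text{otherwise.}\end{cases}$$

Write $\mathrm{KL}_a(\theta,\theta')=\mathrm{KL}(p_a(\theta)\,\|\,p_a(\theta'))$. The set of sufficient exploration rates is

$$\mathcal X(\theta)=\Big\{\eta\in[0,\infty)^{\mathcal A}:\ \sum_a\eta_a\mathrm{KL}_a(\theta,\theta')\ge\kappa(\theta,\theta')\ \text{ for all }\theta'\in\mathcal C(\theta)\Big\}.$$

Our constant is

$$c(\theta)=\inf_{\eta\in\mathcal X(\theta)}\ \max_{h\in H(\theta)}\ \sum_a\eta_a\,\gamma_a(\theta,h).\tag{2}$$

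**Notation.** Let $N_a$ be the total number of plays of $a$, and let $s_T(\theta)=\sum_t\nabla\log p_{A_t}(Y_t\mid\theta)$ be the score. We write $Dp_B$ for the Jacobian of $p_B$.

Appendix A constructs an open set $\Theta^\circ\subseteq\Theta$ of *regular* instances. Its complement in $\Theta$ is a finite union of manifolds of dimension less than $d$. On $\Theta^\circ$ the function $c$ is finite and continuous.

A biased estimator can be superefficient at a single point, so lower bounds must average locally. A *prior on* an open set $U$ is a density $\varphi^2$ with $\varphi\in C_c^\infty(U)$. An algorithm is *uniformly good* if $\int\mathfrak R_T\varphi^2\le T^{o(1)}$ for every prior on some fixed open subset of $\Theta$ of full measure. This is an averaged form of the Lai–Robbins condition.

## 4 The Guess–Audit–Commit Algorithm

### 4.1 Preliminaries

**Two kinds of failure.** An algorithm that believes the instance is $\theta$ mostly plays actions in $F(\theta)$. These actions never reveal that the truth is some other $\theta'\in\mathcal C(\theta)$. If the estimand is unchanged but a better design exists, the mistake costs order $T$ in regret. If the estimand differs, it costs order $T^2$. The two mistakes can therefore be tolerated with probabilities of about $T^{-1}$ and $T^{-2}$. This explains the values of $\kappa$.

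**Reusing exploration.** Discarding an observation costs $V(\theta)$ in regret, whereas (2) charges only its gap. The exploratory observations must therefore enter the estimate. Their laws may involve nuisance parameters that the optimal design does not identify, and these are known only to accuracy $(\log T)^{-1/2}$. We use the observations through a control variate whose mean is insensitive to those parameters.

### 4.2 Guess–Audit–Commit

**Main Algorithm.** The algorithm uses finitely many regular centers $\theta_i$. Appendix C constructs the following for each center:

- audit weights $\eta^i\in(0,\infty)^{\mathcal A}$, which nearly solve (2), and radii $\rho_i,\delta_i>0$;
- a two-batch *commit routine* on the support $S_i$ of an optimal design, which returns estimates $\bar\psi$ of $\psi(\theta)$ and $\bar q$ of $p_{S_i}(\theta)$;
- a vector $\lambda_i$ and a function $G_i$ that estimates $\langle\lambda_i,p_{S_i}(\theta)\rangle$ from the audit data.

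It also constructs a two-batch *default routine* that is nearly first-order efficient. For a vector $z$ of empirical outcome frequencies, let $i(z)$ be the first index with $|z-p(\theta_i)|\le2\delta_i$, if there is one.

> **Algorithm 1: Guess–Audit–Commit.** Each step uses fresh observations.
>
> 1. **Guess.** Play each action $\lceil\sqrt{\log T}\rceil$ times, obtaining frequencies $z$. Set $i=i(z)$. If it is undefined, go to step 4.
> 2. **Audit.** Play each action $a$ exactly $\lceil\eta^i_a\log T\rceil$ times, obtaining frequencies $x$. The audit *passes* if $|x-p(\theta_i)|\le\rho_i$. Otherwise go to step 4.
> 3. **Commit.** Run commit routine $i$ for the remaining rounds. Stop and report
> $$\widehat\psi=\bar\psi+\frac{\log T}{T}\big(G_i(x)-\langle\lambda_i,\bar q\rangle\big).\tag{3}$$
> 4. **Recover.** Play each action $\lceil\log^2T\rceil$ times, obtaining frequencies $z'$. If $i(z')$ is defined, run its commit routine and report $\bar\psi$. Otherwise run the default routine.

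**Relation to Optimism.** The constraints with $\kappa=1$ express a form of optimism: an easier instance must be investigated until the data rule it out. The audit differs from optimism in two ways. It rules such instances out with the cheapest actions, which need not be optimal anywhere. It also guards against instances with a different estimand, even when they are no easier.

## 5 Results

Our first result relates the MSE of any estimator to a bandit regret.

**Lemma 5.1 (Regret decomposition).** Let $\varphi^2$ be a prior on $\Theta^\circ$, and let $h(\theta)\in H(\theta)$ be smooth. Put

$$W=T\big(\widehat\psi-\psi(\theta)\big)-h(\theta)\cdot s_T(\theta),\qquad b=\frac{\operatorname{div}(\varphi^2h)}{\varphi^2}.$$

Every algorithm satisfies

$$\int\mathfrak R_T\,\varphi^2=\int\sum_a\mathbb E_\theta[N_a]\,\gamma_a(\theta,h(\theta))\,\varphi^2+\int\mathbb E_\theta(W-b)^2\,\varphi^2-\int b^2\varphi^2.$$

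The last integral is finite and does not depend on $T$.

The first term on the right is a bandit regret, but it does not suffice for a lower bound. If the optimal design at an alternative *adds* an action to $F(\theta)$, then all actions in $F(\theta)$ may still have zero gap there. Omitting the new action costs nothing in the first term. Our next result extracts that cost from the second term. For nonempty $B\subseteq\mathcal A$, define

$$E_B=\Big\{\sum_{a\notin B}N_a\le\sqrt T\Big\}.$$

**Lemma 5.2 (Two failure rates).** Fix a uniformly good algorithm and horizons $T_j\ge2^j$. There is a set $\Omega\subseteq\Theta^\circ$ of full measure such that, along these horizons, every $\theta\in\Omega$ satisfies:

- (a) $\mathbb E_\theta\sum_{a\notin F(\theta)}N_a\le T^{o(1)}$;
- (b) $\mathbb P_\theta(|\widehat\psi-\psi(\theta)|>\delta)\le T^{-2+o(1)}$ for every $\delta>0$;
- (c) $\mathbb P_\theta(E_B)\le T^{-1+o(1)}$ whenever no optimal design at $\theta$ is supported on $B$.

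A change of measure turns (b) and (c) into the constraints defining $\mathcal X(\theta)$. The next lemma shows that no further exploration is needed.

**Lemma 5.3.** Let $\varepsilon>0$, and let $\mathcal K^\circ\subseteq\mathcal K\subset\Theta$ be compact sets with $\mathcal K^\circ\subset\Theta^\circ$. Algorithm 1 can be configured so that, for all large $T$,

$$\mathfrak R_T(\theta)\le(c(\theta)+\varepsilon)\log T\ \text{ on }\mathcal K^\circ,\qquad \mathfrak R_T(\theta)\le\varepsilon T\ \text{ on }\mathcal K.$$

Together these lemmas give the main result.

**Theorem 5.4.** Under Assumption 3.1:

1. For every uniformly good algorithm and every prior $\varphi^2$ on $\Theta^\circ$,
$$\liminf_{T\to\infty}\frac1{\log T}\int\mathfrak R_T\,\varphi^2\ \ge\ \int c\,\varphi^2.$$
2. There is one algorithm, with at most five batches, that satisfies
$$\mathfrak R_T(\theta)\le\big(c(\theta)+o(1)\big)\log T$$
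uniformly on compact subsets of $\Theta^\circ$. It also satisfies $\mathfrak R_T(\theta)\le o(T)$ uniformly on compact subsets of $\Theta$.

Concentrating the prior near any $\theta_0\in\Theta^\circ$ gives the local minimax form

$$\min_{\text{uniformly good}}\ \lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \sup_{|\theta-\theta_0|\le\delta}\frac{\mathfrak R_T(\theta)}{\log T}=c(\theta_0).$$

By Lemma A.3(iii) and (iv), $c(\theta_0)>0$ exactly when some instance in $\mathcal C(\theta_0)$ has a different estimand or a smaller oracle variance. This is the condition under which estimation has a logarithmic cost of exploration.

**Comparison with `OPTrack`.** Neopane et al. (2025) give an upper bound for the two-arm ATE. Theorem 5.4 gives matching bounds, with the exact constant, for a class that includes finite versions of the extensions they propose. Their result is broader in other respects: it is nonasymptotic, allows general bounded outcomes, needs no horizon, and uses an unbiased estimator.

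## 6 Examples

Below, $\mathrm{kl}$ denotes the Bernoulli divergence.

**Treatments and covariates.** Consider the ATE, or any contrast with nonzero weights, with or without discrete covariates. Let the outcome laws be unrestricted on a fixed finite support. A design with finite variance must observe every treatment–covariate cell. Hence $\mathcal C(\theta)=\{\theta\}$ and $c(\theta)=0$. The optimal regret in these problems is $o(\log T)$.

**The ATE with a choice of follow-up protocol.** Treatment $z\in\{0,1\}$ has a Bernoulli outcome with mean $\mu_z$ and variance $\sigma_z^2$, and $\psi=\mu_1-\mu_0$. An action $(z,k)$ also selects one of $K$ follow-up protocols. Under protocol $k$ the outcome is observed, independently, with unknown probability $r_k$.

Let $r^*=\max_kr_k$. The saddle-point conditions of Lemma A.1 give $V=(\sigma_0+\sigma_1)^2/r^*$. Every $h\in H$ has

$$h_{\mu_z}=(2z-1)\,\sigma_z(\sigma_0+\sigma_1)/r^*.$$

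All gaps are maximized by setting the other coordinates of $h$ to zero, which gives $\gamma_{(z,k)}=V(1-r_k/r^*)$.

Suppose the best protocol $k^*$ is unique. The free actions then determine $\mu_0$, $\mu_1$ and $r^*$. A confusing instance has $\kappa=1$ if some $r_k'>r^*$, and $\kappa=0$ otherwise. Therefore

$$c(\theta)=\frac{(\sigma_0+\sigma_1)^2}{(r^*)^2}\sum_{k\ne k^*}\frac{r^*-r_k}{\mathrm{kl}(r_k,r^*)}.\tag{4}$$

This diverges near a tie, so no $O(\log T)$ bound holds uniformly there. An exceptional set in Theorem 5.4 is thus necessary.

**Policy evaluation.** In a two-step MDP, action $a\in\{1,2\}$ reaches a rewarding state with probability $r_a$. The reward there is Bernoulli with mean $\mu$ and variance $\sigma^2$. The target policy takes action 1, so $\psi=r_1\mu$.

On-policy sampling has variance $\psi(1-\psi)$. The solutions of $I_1h=\nabla\psi$ have $h_\mu=\sigma^2$ and arbitrary $h_{r_2}$, so the least value of $h^\top I_2h$ among them is $r_2\sigma^2$. Hence on-policy sampling is optimal exactly when $r_2\le r^\dagger$, where $r^\dagger=\psi(1-\psi)/\sigma^2$. For $r_2<r^\dagger<1$,

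$$c(\theta)=\frac{\sigma^2(r^\dagger-r_2)}{\mathrm{kl}(r_2,r^\dagger)}.$$

If $r_2>r^\dagger$ or $r^\dagger\ge1$, then $c=0$. A uniformly good evaluator may therefore have to play, logarithmically often, an action that neither the target policy nor the oracle ever takes.

**The limits of optimism.** Call an algorithm *design-following* if it plays only actions used by an optimal design of some instance. This includes every rule that selects an instance from a confidence set or a posterior and plays its optimal design.

First add to the follow-up example a survey action, which returns independent Bernoulli$(r_k)$ variables for all $k$ and no outcome. The function $V$ is unchanged. The survey has gap $V$ in the direction used above, so no optimal design uses it. Uniformly good design-following algorithms must therefore pay (4).

Exploring with the survey alone shows that $c\le V/\min_{k\ne k^*}\mathrm{kl}(r_k,r^*)$. When $r_k=r^*/2$ for all $k\ne k^*$, the ratio of (4) to this bound is $(K-1)/2$.

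The failure can be more severe. Let $\psi(\theta)=\theta\in(0,2\pi)$, and consider the phase estimation model

$$p_a(y\mid\theta)=\tfrac14\big(1+\tfrac12\cos(a\theta-\pi y/2)\big),\qquad a\in\{1,2\},\quad y\in\{0,1,2,3\}.$$

Direct calculation gives $a^2/8\le I_a\le a^2/6$. Thus the optimal design at every instance plays only action 2. That action cannot distinguish $\theta$ from $\theta\pm\pi$. A design-following algorithm therefore has MSE at least $\pi^2/4$ at one member of each such pair, and so has regret of order $T^2$. The optimal regret is logarithmic. For $\theta\neq\pi$ its constant comes from the case $\kappa=2$:

$$c(\theta)=\frac{2\,(I_2-I_1)}{I_2^2\ \mathrm{KL}_1(\theta,\theta\pm\pi)}.$$

## 7 Conclusion

Program (2) gives the exact logarithmic cost of learning a design. Least favorable directions determine the gaps, and confusing instances come in two kinds, with evidence requirements $\log T$ and $2\log T$. The cost is zero when the optimal design identifies the instance. When it is positive, optimism need not attain it.

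### 7.1 Future Work

Our algorithm establishes attainability, but its covering construction is not computationally efficient and its guarantee is asymptotic. An efficient anytime version for MDPs would be useful. The theorem does not cover continuous outcomes. It also does not give the sharp rate at exceptional instances, or the lower-order terms when $c=0$.

## Appendix A: The Regular Set

**Lemma A.1.** The function $V$ is continuous, and $H(\theta)$ is nonempty, compact and convex. A design $w$ is optimal and $h\in H$ if and only if $I_wh=\nabla\psi$ and $w$ is supported on the maximizers of $a\mapsto h^\top I_ah$. Moreover:

- (i) If $h\in H$, then $h\cdot\nabla\psi=\max_ah^\top I_ah=V$, and any design $w$ with $I_wh=\nabla\psi$ is optimal.
- (ii) If $w$ is optimal with support $S$, then $S\subseteq F$. The set $L=\{h:I_wh=\nabla\psi\}$ is a translate of $\ker Dp_S$, and $H=\{h\in L:\gamma_a(\theta,h)\ge0\text{ for all }a\}$.

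*Proof.* The objective on the right of (1) is continuous and concave in $h$. It tends to $-\infty$ as $|h|\to\infty$, locally uniformly in $\theta$. This proves the first sentence. The second sentence states the saddle-point conditions for (1).

Parts (i) and (ii) follow from these conditions and two identities. First, $I_wh=\nabla\psi$ implies $V(\theta,w)=h\cdot\nabla\psi=h^\top I_wh$. Second, $h^\top I_ah=\sum_y(Dp_ah)(y)^2/p_a(y\mid\theta)$. ∎

We use the following standard properties of $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994; van den Dries, 1998).

- **(D1)** Anything specified by a first-order formula in definable objects is definable. This includes derivatives, closures and suprema. A definable family of nonempty sets has a definable selection.
- **(D2)** A definable set is a finite union of analytic submanifolds, and its closure has the same dimension. A definable set of dimension $r$ is locally a smooth $r$-dimensional submanifold outside a definable subset of smaller dimension.
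- **(D3)** A definable map on an open set is analytic on a definable open subset of full measure.
- **(D4)** A definable smooth map sends the set where its rank is at most $k$ to a set of dimension at most $k$.

**Lemma A.2.** For each nonempty $B\subseteq\mathcal A$, there is a smooth submanifold $P_B$, relatively open in $p_B(\Theta)$, with the following properties. The set $\Theta_B=p_B^{-1}(P_B)$ is definable, open and of full measure. The map $p_B:\Theta_B\to P_B$ is a submersion.

*Proof.* Let $r$ be the maximal rank of $Dp_B$, and let $Z$ be the set where the rank is smaller. By analyticity and connectedness, $Z$ has empty interior. By (D4), $\dim p_B(\Theta)=r$ and $\dim p_B(Z)<r$.

Obtain $P_B$ by removing from $p_B(\Theta)$ the closures of $p_B(Z)$ and of the exceptional set in (D2). Then $Dp_B$ has rank $r=\dim P_B$ on $\Theta_B$. Every nonempty open subset of $\Theta$ has an $r$-dimensional image, so the definable set $\Theta\setminus\Theta_B$ has empty interior. By (D2) it is null. ∎

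A *product chart* for $p_B$ is an open set diffeomorphic to $O\times(\text{a ball})$, with $O$ open in $P_B$, on which $p_B$ is the projection onto $O$. Suppose $\nabla\psi\perp\ker Dp_B$ on such a chart. Then $\psi=g\circ p_B$ there for a smooth $g$. For $w$ supported on $B$ and $q=p_B(\theta)$, we get

$$V(\theta,w)=\sup_{v\in T_qP_B}\Big\{2\,dg_q(v)-\sum_{a\in B}w_a\sum_y\frac{v_a(y)^2}{q_a(y)}\Big\}.\tag{5}$$

**Lemma A.3.** There are a definable open set $\Theta^\circ\subseteq\bigcap_B\Theta_B$ of full measure, and smooth maps $w,h^\circ,h^*,\eta^*$ on it, such that:

- (i) The design $w(\theta)$ is optimal. Its support $S(\theta)$ and the set $F(\theta)$ are locally constant.
- (ii) Each $\theta_0\in\Theta^\circ$ has a product chart for $p_{S(\theta_0)}$ on which $\psi$ and $V$ are functions of $p_{S(\theta_0)}$.
- (iii) We have $h^\circ(\theta)\in H(\theta)$, and $\gamma_a(\theta,h^\circ(\theta))>0$ for all $a\notin F(\theta)$.
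- (iv) The function $c$ is finite and smooth, and $\eta^*(\theta)\in\mathcal X(\theta)$ attains (2). Also $h^*(\theta)\in H(\theta)$, and $\sum_a\eta_a\gamma_a(\theta,h^*(\theta))\ge c(\theta)$ for all $\eta\in\mathcal X(\theta)$.

*Proof.* Each gap is concave and nonnegative on $H(\theta)$. Averaging one witness for each $a\notin F(\theta)$ gives a direction as in (iii). Choose $w$ and $h^\circ$ definably. By (D3), they are smooth, and $S$ and $F$ are locally constant, on a definable open set $\Theta_1\subseteq\bigcap_B\Theta_B$ of full measure.

Fix $\theta_0\in\Theta_1$ and a product chart $U\subseteq\Theta_1$ for $p_S$ around it, on which $S$ and $F$ are constant. On $U$ we have $\nabla\psi=I_wh^\circ\perp\ker Dp_S$, and $V$ is the minimum of (5) over designs on $S$. This proves (ii).

Since $S\subseteq F$, it follows that $\kappa(\theta_0,\cdot)=0$ on $\mathcal C(\theta_0)\cap U$. Outside $U$, the sum $\sum_a\mathrm{KL}_a(\theta_0,\cdot)$ is bounded away from zero, by continuity of $p^{-1}$ and Pinsker's inequality. Hence the closed convex set $\mathcal X(\theta_0)$ is nonempty.

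Coordinates of $\eta$ in $F$ affect neither the constraints nor the objective. By (iii), the objective is coercive in the other coordinates, so the infimum is attained. Since $H$ is compact and convex, Sion's minimax theorem exchanges the infimum and maximum in (2), which gives $h^*$.

Choose $\eta^*$ and $h^*$ definably, and apply (D3) to them and to $c$ to obtain $\Theta^\circ$. ∎

The set $\mathcal C(\theta)$ is usually null. The next lemma lets us apply almost-everywhere statements to its elements.

**Lemma A.4.** Let $\Omega\subseteq\Theta$ have full measure. For almost every $\theta\in\Theta^\circ$:

- (i) The set $\Omega\cap\mathcal C(\theta)$ is dense in $\mathcal C(\theta)$.
- (ii) If $\theta'\in\mathcal C(\theta)$ and $\psi(\theta')=\psi(\theta)$, then $V(\theta',w)=V(\theta,w)$ for every design $w$ supported on $F(\theta)$.

*Proof.* Fix a value $B$ taken by $F$ on $\Theta^\circ$, and let $r=\dim P_B$. On the nonempty open set where $F=B$, the vector $\nabla\psi$ lies in the row space of $Dp_B$. Thus all minors of order $r+1$ of $D(p_B,\psi)$ vanish there. By analyticity they vanish on $\Theta$. Consequently $\nabla\psi\perp\ker Dp_B$ on all of $\Theta_B$.

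Cover $\Theta_B$ by countably many product charts with bases $O_i$, and write $\psi=g_i\circ p_B$ on chart $i$. By Fubini's theorem, for almost every $q\in O_i$ the set $\Omega$ has full measure in the slice above $q$, and so is dense in it. When the slice is a point, this means that the point lies in $\Omega$.

The set $\{q\in O_i\cap O_j:g_i(q)=g_j(q),\ (dg_i)_q\ne(dg_j)_q\}$ is a hypersurface in $P_B$, hence null. If $p_B(\theta)$ avoids all these null sets, then (i) holds, and (5) gives (ii). Finally, the preimage of a null set under a submersion is null. ∎

## Appendix B: The Lower Bound

In this appendix, $\mathbf E$ and $\mathbf P$ refer to the joint law of $\theta\sim\varphi^2$ and the data. The data, including the algorithm's randomness, have density $\Lambda_\theta=\prod_tp_{A_t}(Y_t\mid\theta)$ with respect to a finite measure that does not depend on $\theta$.

### B.1 Proof of Lemma 5.1

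Since $b\varphi=\varphi\operatorname{div}h+2h\cdot\nabla\varphi$ wherever $\varphi\neq0$, we have $\mathbf Eb^2<\infty$. If the average MSE is infinite, both sides of the identity are infinite. Otherwise put

$$Z=h\cdot s_T+b=\frac{\operatorname{div}(\varphi^2\Lambda_\theta h)}{\varphi^2\Lambda_\theta}.$$

Integration by parts in $\theta$ and Lemma A.1(i) give

$$\mathbf E[(\widehat\psi-\psi)Z]=\mathbf E[h\cdot\nabla\psi]=\mathbf EV.$$

Given $\theta$, the score is a centered martingale. Therefore

$$\mathbf EZ^2=\mathbf E\sum_aN_ah^\top I_ah+\mathbf Eb^2=T\,\mathbf EV-\mathbf E\sum_aN_a\gamma_a+\mathbf Eb^2.$$

Expanding the square of $W-b=T(\widehat\psi-\psi)-Z$ now proves the identity. ∎

### B.2 Proof of Lemma 5.2

Let $\Theta'$ be the intersection of $\Theta^\circ$ with the open set on which the algorithm is uniformly good. Apply Lemma 5.1 with $h=h^\circ$. On the support of any prior on $\Theta'$, the gaps outside $F(\theta)$ are bounded away from zero. Hence

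$$\mathbf E\sum_{a\notin F(\theta)}N_a\le T^{o(1)},\qquad \mathbf EW^2\le T^{o(1)}.\tag{6}$$

**Wrong answers.** If $|\widehat\psi-\psi|>\delta$, then $|W|$ or $|h\cdot s_T|$ exceeds $\delta T/2$. Markov's and Azuma's inequalities give

$$\mathbf P(|\widehat\psi-\psi|>\delta)\le T^{-2+o(1)}.\tag{7}$$

**Wrong supports.** Suppose that no optimal design at $\theta_1\in\Theta'$ is supported on $B$. By Lemma A.1(i), the convex hull of $\{\nabla\psi-I_ah:a\in B\}$ at $\theta_1$ does not contain zero. By separation and continuity, there is a fixed vector $k$ such that, on a ball around $\theta_1$,

$$k\cdot(\nabla\psi-I_ah)\ge2\quad\text{for all }a\in B.$$

Take a prior on this ball with $\varphi(\theta_1)\ne0$. Differentiate $W$ in $\theta$ along $k$, with the data fixed:

$$-\partial_kW=\sum_aN_a\,k\cdot(\nabla\psi-I_ah)+M,$$

where

$$M=\sum_t\Big[\partial_k\big(h\cdot\nabla\log p_{A_t}(Y_t\mid\theta)\big)+k^\top I_{A_t}h\Big].$$

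Scores have mean zero and expected derivative $-I_a$. Thus, given $\theta$, $M$ is a centered martingale with bounded increments. For large $T$, we have $-\partial_kW\ge T+M$ on $E_B$.

The event $E_B$ depends only on the data. Integration by parts therefore gives

$$\mathbf E\big[-\mathbf 1_{E_B}\partial_kW\big]=\mathbf E\Big[\mathbf 1_{E_B}W\Big(k\cdot s_T+\frac{2\partial_k\varphi}{\varphi}\Big)\Big].$$

Put $x=T\,\mathbf P(E_B)$. Truncating at a large multiple of $\sqrt{T\log T}$ and using Azuma's inequality yields

$$\mathbf E\Big[\mathbf 1_{E_B}\Big(M^2+(k\cdot s_T)^2+\Big(\frac{2\partial_k\varphi}{\varphi}\Big)^2\Big)\Big]\le C(x\log T+1).$$

By Cauchy–Schwarz,

$$x\le C\,(1+\mathbf EW^2)^{1/2}(x\log T+1)^{1/2}.$$

Hence $x\le C(1+\mathbf EW^2)\log T$, and (6) gives

$$\mathbf P(E_B)\le T^{-1+o(1)}.\tag{8}$$

**From averages to points.** Suppose $f_T\ge0$ and $\int f_T\varphi^2\le T^{o(1)}$. For every $\alpha>0$, the sum $\sum_jT_j^{-\alpha}f_{T_j}$ is integrable against $\varphi^2$. Thus $f_{T_j}(\theta)\le T_j^{o(1)}$ almost everywhere on $\{\varphi\ne0\}$.

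Apply this to (6), to $T^2$ times (7) for rational $\delta$, and to $T$ times (8) for each $B$. In each case, countably many sets $\{\varphi\ne0\}$ cover the relevant instances. This proves the lemma. ∎

### B.3 Proof of Theorem 5.4, Part 1

Choose horizons $T_j\ge2^j$ along which the lower limit is attained, and take $\Omega$ from Lemma 5.2. Fix $\theta\in\Omega$ satisfying Lemma A.4, and write $F=F(\theta)$. Let $\theta'\in\Omega\cap\mathcal C(\theta)$ have $\kappa=\kappa(\theta,\theta')>0$.

There is an event $E$ with $\mathbb P_\theta(E)\to1$ and $\mathbb P_{\theta'}(E)\le T^{-\kappa+o(1)}$.

- If $\kappa=2$, take $E=\{|\widehat\psi-\psi(\theta)|\le|\psi(\theta')-\psi(\theta)|/3\}$. Apply Lemma 5.2(b) at both instances.
- If $\kappa=1$, take $E=E_F$. Lemma 5.2(a) gives $\mathbb P_\theta(E)\to1$. By Lemma A.4(ii), every design on $F$ has variance at least $V(\theta)>V(\theta')$ at $\theta'$. So Lemma 5.2(c) applies at $\theta'$.

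The chain rule and data processing for relative entropy (see Garivier et al., 2019) give

$$\sum_{a\notin F}\mathbb E_\theta[N_a]\,\mathrm{KL}_a(\theta,\theta')\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta'}(E)}-\log2\ge(\kappa-o(1))\log T.\tag{9}$$

Let $\eta$ be any finite limit point of $(\mathbb E_\theta N_a/\log T)_{a\notin F}$, extended by zero on $F$. By (9), it satisfies the constraint for every $\theta'\in\Omega\cap\mathcal C(\theta)$. This set is dense in $\mathcal C(\theta)$. The divergences are continuous, and $\kappa(\theta,\cdot)$ is lower semicontinuous because $\psi$ and $V$ are continuous. Hence $\eta\in\mathcal X(\theta)$.

For $\varepsilon\in(0,1)$, put $h_\varepsilon=(1-\varepsilon)h^*+\varepsilon h^\circ\in H$. By concavity,

$$\gamma_a(\theta,h_\varepsilon)\ge(1-\varepsilon)\gamma_a(\theta,h^*)+\varepsilon\gamma_a(\theta,h^\circ).$$

In particular, these gaps are positive outside $F$. We claim that

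$$\liminf_j\frac1{\log T_j}\sum_a\mathbb E_\theta[N_a]\,\gamma_a(\theta,h_\varepsilon)\ge(1-\varepsilon)c(\theta).$$

If the left side is finite, a subsequence attaining it has a finite limit point $\eta$ as above. Lemma A.3(iv) then proves the claim.

The claim holds for almost every $\theta$, and the sums are nonnegative. Fatou's lemma and Lemma 5.1 with $h=h_\varepsilon$ give the lower bound $(1-\varepsilon)\int c\,\varphi^2$. Let $\varepsilon\downarrow0$. ∎

## Appendix C: Analysis of Guess–Audit–Commit

**Preliminaries.** Fix $\mathcal K$ and $\varepsilon$. Sections C.1–C.3 concern one center $\theta_0\in\Theta^\circ$. Write $S=S(\theta_0)$, $F=F(\theta_0)$ and $q_0=p_S(\theta_0)$. Let $L$ be the affine space of Lemma A.1(ii) for $w(\theta_0)$. Constants may depend on $\theta_0$, $\mathcal K$ and $\varepsilon$.

### C.1 The Commit Routine

**Lemma C.1.** There are a neighborhood $U$ of $\theta_0$ and a two-batch routine that makes $n$ plays from $S$ and has bounded outputs $(\bar\psi,\bar q)$, with the following property. Put $q=p_S(\theta)$ and $e=\bar\psi-\psi(\theta)$. Uniformly over $\theta\in U$,

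$$\mathbb Ee^2=\frac{V(\theta)}n+O(n^{-2}),\qquad \mathbb Ee=O(n^{-1}),$$

$$\mathbb E|\bar q-q|^2=O(n^{-1}),\qquad\mathbb E[e(\bar q-q)]=\frac{v(q)}n+O(n^{-3/2}).$$

Here $v$ is continuous, and $v(q_0)=Dp_S(\theta_0)h$ for every $h\in L$.

*Proof.* **Construction.** Take a chart inside $\Theta^\circ$ as in Lemma A.3(ii), on which $S$ and $F$ are constant and $\psi=g\circ p_S$. Let $\iota$ be a smooth section of $p_S$ with $\iota(q_0)=\theta_0$. Define

$$w(q)=w(\iota(q)),\qquad v(q)=Dp_S(\iota(q))\,h^\circ(\iota(q)),\qquad u_a(y;q)=\frac{v_a(y;q)}{q_a(y)}.$$

Since $V(\iota(q))=V(\theta)$, Lemma A.1 shows that $u_a$ has mean zero and variance $V(\theta)$ under $q_a$, for each $a\in S$. It also gives $\sum_aw_a\langle u_a,z_a\rangle=dg_q(z)$ for $z\in T_qP_S$.

Let $\Pi$ be a smooth retraction of an ambient neighborhood of $q_0$ onto $P_S$. Define $\bar w(z)=w(\Pi z)$ and the one-step estimator

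$$\bar g(z)=g(\Pi z)+\sum_{a\in S}w_a(\Pi z)\,\big\langle u_a(\cdot\,;\Pi z),\,z_a-(\Pi z)_a\big\rangle.$$

For $q\in P_S$ near $q_0$, we have $\bar g(q)=g(q)$ and $\nabla_{z_a}\bar g(q)=w_a(q)u_a(\cdot\,;q)$.

Use a cutoff to extend $\bar g$ and $\bar w$ smoothly to the whole ambient space, without changing them near $q_0$. Keep $\sum_a\bar w_a=1$ and $\bar w_a\ge\frac34w_a(q_0)$. Let $U$ be relatively compact in the chart, and small enough that the cutoff has no effect near $p_S(U)$.

The first batch plays each $a\in S$ exactly $\lfloor nw_a(q_0)/2\rfloor$ times and produces frequencies $X$. The second batch raises the totals to integers $n_a$ with $\sum_an_a=n$ and $|n_a-n\bar w_a(X)|\le1$. This is possible for large $n$. Return the pooled frequencies $\bar q$ and $\bar\psi=\bar g(\bar q)$.

**Moments.** Let $Z_1$ and $Z_2$ be the vectors of centered outcome counts in the two batches, divided by $n$. Put $Z=(Z_1,Z_2)$. Given the first batch, $Z_2$ is a sum of independent centered terms. Thus $\mathbb E|Z|^k=O(n^{-k/2})$ for each fixed $k$.

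Every third moment of $Z$ is $O(n^{-2})$. This is immediate for three factors from the same batch. A product with exactly one factor from $Z_2$ has mean zero. For two factors from $Z_2$, use $\mathbb EZ_1=0$ and

$$\mathbb E[Z_2Z_2^\top\mid\text{first batch}]=\frac{\Sigma}{n}+O\Big(\frac{|Z_1|}n+\frac1{n^2}\Big),$$

where $\Sigma$ is deterministic.

**Expansion.** We have $\bar q_a-q_a=(n/n_a)(Z_1+Z_2)_a$. Also, $n/n_a$ equals $1/w_a(q)$ plus a linear form in $Z_1$ plus $O(|Z|^2+1/n)$. Taylor's theorem gives

$$e=e_1+e_2+O\big(|Z|^3+|Z|/n\big),\qquad e_1=\frac1n\sum_{t=1}^nu_{A_t}(Y_t;q).$$

Here $e_1$ is linear in $Z$, and $e_2$ is a quadratic form in $Z$ with bounded deterministic coefficients.

The summands of $e_1$ are martingale differences with conditional variance $V(\theta)$. Hence $\mathbb Ee_1=0$ and $\mathbb Ee_1^2=V(\theta)/n$. The third-moment bound gives $\mathbb Ee_1e_2=O(n^{-2})$. All other terms in $\mathbb Ee^2$ are $O(n^{-2})$ by the absolute moment bounds. These bounds also give $\mathbb Ee=O(1/n)$ and $\mathbb E|\bar q-q|^2=O(1/n)$. Finally,

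$$\mathbb E[e_1(Z_1+Z_2)_a]=\frac{\mathbb E[n_a]\,v_a(q)}{n^2}=\frac{w_a(q)v_a(q)}n+O(n^{-3/2}),$$

which gives the last estimate. The formula for $v(q_0)$ holds because $L$ is a translate of $\ker Dp_S$. ∎

### C.2 The Audit

Define the *level* of $\theta'\in\mathcal K$ by

$$\ell(\theta')=\min\{\kappa(\theta,\theta'):\theta\in U,\ p_F(\theta)=p_F(\theta')\},$$

with $\ell(\theta')=2$ if there is no such $\theta$. For $\eta\in(0,\infty)^{\mathcal A}$, put

$$\Gamma(\eta)=\max_{h\in L}\sum_a\eta_a\gamma_a(\theta_0,h).$$

**Lemma C.2.** There are $\eta\in(0,\infty)^{\mathcal A}$ and $\rho>0$ such that $\Gamma(\eta)\le c(\theta_0)+\varepsilon$ and, for all large $T$,

$$\mathbb P_{\theta'}(\text{the audit passes})\le T^{-\ell(\theta')}\quad\text{for all }\theta'\in\mathcal K.$$

*Proof.* Set $\eta^0=(1+\delta)\eta^*(\theta_0)+\delta\mathbf 1+m\mathbf 1_F$ and $f(h)=\sum_a\eta^0_a\gamma_a(\theta_0,h)$. Choose $\delta>0$ so that $\max_{H(\theta_0)}f\le c(\theta_0)+\varepsilon/2$. This maximum does not depend on $m$.

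**Separation.** We claim that, for large $m$ and $j\in\{1,2\}$,

$$\inf\Big\{\sum_a\eta^0_a\mathrm{KL}_a(\theta_0,\theta'):\theta'\in\mathcal K,\ \ell(\theta')\ge j\Big\}>j.\tag{10}$$

Otherwise, for some $j$, there are $\theta'_m\in\mathcal K$ with level at least $j$ and sum at most $j+1/m$. Pass to a subsequence converging to $\theta'$. The weight $m$ on $F$ forces $p_F(\theta'_m)\to p_F(\theta_0)$.

The manifold $P_F$ is relatively open in $p_F(\Theta)$, and $p_F$ is a submersion at $\theta_0$. Hence there are $\theta_m\to\theta_0$ with $p_F(\theta_m)=p_F(\theta'_m)$. Eventually $\theta_m\in U$, so $\theta'_m\in\mathcal C(\theta_m)$ and $\kappa(\theta_m,\theta'_m)\ge j$. Feasibility of $\eta^*(\theta_m)$ gives

$$\sum_a\eta^*_a(\theta_m)\,\mathrm{KL}_a(\theta_m,\theta'_m)\ge j.$$

By continuity, $\sum_a\eta^*_a(\theta_0)\mathrm{KL}_a(\theta_0,\theta')\ge j$. The choice of $\theta'_m$ bounds this same sum by $j/(1+\delta)$, a contradiction. Fix $m$ satisfying (10).

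**Cost.** We now pass from a maximum over $H(\theta_0)$ to a maximum over $L$. Write $x^-=\max(-x,0)$, and suppress $\theta_0$ in the gaps. The function $f$ is strongly concave. Let $h_k$ maximize $f-\frac k2\sum_a(\gamma_a^-)^2$ over $L$, and set $\xi^k_a=k\,\gamma_a(h_k)^-\ge0$.

The first-order condition shows that $h_k$ also maximizes the concave function $f+\sum_a\xi^k_a\gamma_a$ over $L$. Therefore

$$\Gamma(\eta^0+\xi^k)=f(h_k)-k\sum_a\big(\gamma_a(h_k)^-\big)^2\le f(h_k).$$

The penalized maximum is at least $\max_{H(\theta_0)}f$. Thus the $h_k$ are bounded and $\gamma_a(h_k)^-\to0$. By Lemma A.1(ii), their limit points lie in $H(\theta_0)$. For large $k$, the vector $\eta=\eta^0+\xi^k$ therefore has $\Gamma(\eta)\le c(\theta_0)+\varepsilon$. Since $\eta\ge\eta^0$, it also satisfies (10).

**Error probability.** By (10) and uniform continuity, there are $\rho,\zeta>0$ such that

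$$\sum_a\eta_a\mathrm{KL}(x_a\,\|\,p_a(\theta'))\ge\ell(\theta')+\zeta$$

whenever $|x-p(\theta_0)|\le\rho$ and $\theta'\in\mathcal K$ has positive level. By the method of types, each such frequency vector $x$ has probability at most $T^{-\ell(\theta')-\zeta}$. There are only $(\log T)^{O(1)}$ possible vectors. ∎

### C.3 Reusing the Audit Data

Let $h_0\in L$ attain $\Gamma(\eta)$, and put $Q=h_0^\top I_\eta(\theta_0)h_0$. Then $\Gamma(\eta)=V(\theta_0)\sum_a\eta_a-Q$. Optimality of $h_0$ gives $I_\eta h_0\perp\ker Dp_S$ at $\theta_0$. Hence there is a vector $\lambda$ with

$$I_\eta(\theta_0)h_0=Dp_S(\theta_0)^\top\lambda.\tag{11}$$

Let $\tau$ be a smooth left inverse of $p$, defined on an ambient neighborhood of $p(\theta_0)$. Put $u^0_a(y)=h_0\cdot\nabla\log p_a(y\mid\theta_0)$, and define

$$G(x)=\langle\lambda,p_S(\tau(x))\rangle+\sum_a\eta_a\big\langle u^0_a,\ x_a-p_a(\tau(x))\big\rangle.$$

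Extend $G$ smoothly by a cutoff. For $\theta$ near $\theta_0$, we have $G(p(\theta))=\langle\lambda,p_S(\theta)\rangle$. By (11), $\nabla_{x_a}G(p(\theta_0))=\eta_au^0_a$.

Write $\mathcal R=T^2(\widehat\psi-\psi(\theta))^2-TV(\theta)$ for the realized regret at the true instance $\theta$.

**Lemma C.3.** Suppose the guess selects $\theta_0$. For large $T$,

$$\mathbb E_\theta[\mathcal R\,\mathbf 1_{\mathrm{pass}}]\le C\log^2T\quad\text{on }\mathcal K.\tag{12}$$

There is also a neighborhood $U'\subseteq U$ of $\theta_0$ on which, uniformly,

$$\mathbb E_\theta[\mathcal R\,\mathbf 1_{\mathrm{pass}}]\le(c(\theta)+3\varepsilon)\log T,\qquad\mathbb P_\theta(\mathrm{fail})=o(\log^{-2}T).\tag{13}$$

*Proof.* For the analysis, run the commit routine and compute (3) whether or not the audit passes. The budget of the routine is the deterministic number

$$n=T-\Big(\sum_a\eta_a+o(1)\Big)\log T,$$

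and its outputs are independent of $x$. Put $\Phi=G(x)-\langle\lambda,\bar q\rangle$, which is bounded. Then

$$\mathcal R=(T^2e^2-TV)+2T(\log T)\,e\Phi+(\log T)^2\Phi^2.\tag{14}$$

For $\theta\in U$, Lemma C.1 gives

$$\mathbb E[T^2e^2-TV]=V(\theta)(T-n)+O(1),$$

$$\mathbb E[e\Phi\mid x]=\big(G(x)-\langle\lambda,q\rangle\big)\,\mathbb Ee-\frac{\langle\lambda,v(q)\rangle}n+O(n^{-3/2}).$$

Since $\mathbb Ee=O(1/n)$, we obtain

$$\big|\mathbb E_\theta[\mathcal R\mid x]\big|\le C\log^2T\quad\text{for all }\theta\in U\text{ and all }x.\tag{15}$$

**Proof of (12).** Let $\theta'\in\mathcal K$. If $\ell(\theta')\le1$, some $\theta\in U$ has the same $p_F$ and the same estimand. Given $x$, the estimation error has the same law at both instances.

At level 0, we can also choose $\theta$ with $V(\theta)\le V(\theta')$, so (15) gives (12). At level 1, (15) bounds the conditional regret by $CT$, and the audit passes with probability at most $T^{-1}$. At level 2, the regret is at most $CT^2$, and the audit passes with probability at most $T^{-2}$.

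**Proof of (13).** Near $\theta_0$, we have $G(p(\theta))=\langle\lambda,q\rangle$. A Taylor expansion of $G$ gives, uniformly in $\theta$,

$$T\,\mathbb E[e\Phi]\to-\langle\lambda,v(q)\rangle,\qquad(\log T)\,\mathbb E\Phi^2\to\sum_a\frac1{\eta_a}\operatorname{Var}_{Y\sim p_a(\theta)}\big[\nabla_{x_a}G(p(\theta))(Y)\big].$$

Both limits are continuous in $\theta$. At $\theta_0$, the first is $-Q$ by (11) and Lemma C.1. The second is $\sum_a\eta_ah_0^\top I_ah_0=Q$.

By (14), $\mathbb E_\theta\mathcal R/\log T$ converges uniformly to a continuous function. Its value at $\theta_0$ is

$$V(\theta_0)\sum_a\eta_a-2Q+Q=\Gamma(\eta)\le c(\theta_0)+\varepsilon.$$

Choose $U'$ so that this function is at most $c(\theta)+2\varepsilon$ on $U'$, and so that $|p(\theta)-p(\theta_0)|\le\rho/2$ there. By Hoeffding's inequality, the audit then fails with probability at most a negative power of $T$. By (15), removing the failure event changes the expected regret by $o(1)$. ∎

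### C.4 Proof of Lemma 5.3

**The default routine.** Given a budget $n$, first play each action $\lceil n^{2/3}\rceil$ times. Let $\tilde\theta\in\mathcal K$ minimize the distance from $p(\tilde\theta)$ to the observed frequencies. An injective immersion is bi-Lipschitz on compact sets, so $\mathbb E|\tilde\theta-\theta|^4=O(n^{-4/3})$ uniformly on $\mathcal K$.

Let $\tilde w$ mix an optimal design at $\tilde\theta$ with the uniform design, with weights $1-\alpha$ and $\alpha$. Put $\tilde h=I_{\tilde w}(\tilde\theta)^{-1}\nabla\psi(\tilde\theta)$. Draw the remaining $n'$ actions independently from $\tilde w$, and report the bounded estimate

$$\psi(\tilde\theta)+\frac1{n'}\sum_t\tilde h\cdot\nabla\log p_{A_t}(Y_t\mid\tilde\theta).$$

By Taylor's theorem, its conditional bias is $O(|\tilde\theta-\theta|^2)$. Its conditional variance is at most

$$\frac1{n'}\Big(\frac{V(\tilde\theta)}{1-\alpha}+O(|\tilde\theta-\theta|)\Big).$$

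Since $V$ is continuous, a small fixed $\alpha>0$ gives $n\cdot\mathrm{MSE}\le V(\theta)+\varepsilon$ on $\mathcal K$ for all large $n$.

**The centers.** For each $\theta_i\in\mathcal K^\circ$, let $U'_i$ be its neighborhood from Lemma C.3. By continuity of $p^{-1}$, there is $\delta_i>0$ such that $|p(\theta)-p(\theta_i)|\le3\delta_i$ implies $\theta\in U'_i$. Keep finitely many centers whose balls of radius $\delta_i$ around $p(\theta_i)$ cover $p(\mathcal K^\circ)$.

Call a frequency vector $z$ *accurate* if $|z-p(\theta)|\le\min_i\delta_i$. If $z$ is accurate and $i(z)$ is defined, then $\theta\in U'_{i(z)}$. If $z$ is accurate and $\theta\in\mathcal K^\circ$, then $i(z)$ is defined.

**Recovery.** By Hoeffding's inequality, the vector $z'$ in step 4 is inaccurate with probability $o(T^{-2})$. All estimates are bounded, and the final routine has budget $T-O(\log^2T)$. By Lemma C.1 and the bound for the default routine, the expected regret conditional on reaching step 4 is at most $C\log^2T$ on $\mathcal K^\circ$. On $\mathcal K$ it is at most $2\varepsilon T$.

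**Total regret.** On $\mathcal K$, the recovery bound and (12) give $\mathfrak R_T\le C\log^2T+2\varepsilon T$.

Now let $\theta\in\mathcal K^\circ$. The guess is inaccurate with probability $o(\log^{-2}T)$. By (12) and the recovery bound, this event contributes at most $o(1)$. After an accurate guess, (13) applies. A failed audit then contributes at most $o(1)$, and a passed audit contributes at most $(c(\theta)+3\varepsilon)\log T$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the lemma. ∎

### C.5 Proof of Theorem 5.4, Part 2

Choose increasing compact sets $\mathcal K^\circ_j\subseteq\mathcal K_j$ whose interiors exhaust $\Theta^\circ$ and $\Theta$, respectively. Apply Lemma 5.3 with $\varepsilon=1/j$. Choose strictly increasing thresholds $T_j$ beyond which its bounds hold, and use configuration $j$ when $T_j\le T<T_{j+1}$.

Every compact subset of $\Theta^\circ$ eventually lies in $\mathcal K_j^\circ$, and every compact subset of $\Theta$ eventually lies in $\mathcal K_j$. This gives both bounds. Guessing, auditing and recovery take one batch each, and the final routine takes two. ∎
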